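# Oracle properties of the structured sparse support vector machine below the √(log p/n) signal level

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The structured sparse support vector machine (SVM) of Fang, Wang, Zhang and Zhang adds a non-convex penalty and a spline penalty to a smooth margin loss. Its local oracle property is known under conditions that gain nothing from the order of the features. In this article, we first prove that property at the penalty level $\sqrt{\log p/n}$, with the exact constant, and show that the criterion cannot go below this level. We then cap each term of the spline penalty and rescale the non-convex penalty. Suppose that the non-zero coefficients form $K$ sufficiently smooth blocks with jumps at their ends, and that blocks and gaps have length at least $2m$. The oracle estimator is then the unique global minimizer, with probability tending to one, once the signals are large relative to $\{(\log 2K+m^{-1}\log p)/n\}^{1/2}$. For long blocks this level does not depend on $p$. A lower bound shows that it is optimal.

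**KEYWORDS** Ordered features; support vector machine; variable selection; global oracle property; minimax lower bound

## 1. Introduction

In many classification problems, such as those arising from mass spectra, the features have a natural order and the relevant ones occur in runs. Given $n$ independent copies of $(x,y)\in\mathbb R^p\times\{1,-1\}$, Fang et al. [6] proposed to minimize

$$
Q_n(\beta)=\frac1n\sum_{i=1}^n\ell(y_ix_i^\top\beta)+\sum_{j=1}^pp_{\lambda_1}(|\beta_j|)+\lambda_2\sum_{j=2}^{p-1}(D\beta)_j^2,\tag{1}
$$

where $(D\beta)_j=\beta_{j+1}-2\beta_j+\beta_{j-1}$. The loss $\ell$ is smooth and convex, and $p_{\lambda_1}$ is the SCAD penalty [4] or the MCP [19]. Let $q$ be the number of non-zero coefficients and $b$ their smallest absolute value. The main theorem of [6] states that the oracle estimator is a local minimizer of (1), with probability tending to one, when $qn^{-1/2}\log p\log n\ll\lambda_1\ll b$ and $\lambda_2$ is small enough.

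Oracle properties have been studied widely for unordered features. For the SVM, [20] proved the local property, and [12] obtained an error bound for an initial estimator. Strong oracle properties for other losses were given in [5,10,14]. For linear regression, [7] introduced the spline-MCP, and [8] proved an oracle property for the MCP with a Laplacian penalty. The oracle theorems in [5,8,10,14,20] use a penalty level of order at least $\sqrt{\log p/n}$. When the support is arbitrary, no method can select signals of smaller order.

Order is known to help in related problems. Structured sparsity reduces the estimation error [9], and it makes intervals of known length easier to recover [15]. For a directly observed step signal, [2,17] showed that the localization error involves the logarithm of the number of change points rather than that of the length of the sequence. These results do not give an oracle property for a classifier with correlated features and smooth blocks of unknown position and length.

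This article improves the theorem of [6] in three ways. First, for the same criterion, we lower the penalty level to $\sqrt{\log p/n}$, identify its constant, and allow $\lambda_2$ of constant order. Second, we show that (1) cannot exploit the order any further. Finally, we show that a capped version of (1) has the global oracle property at the optimal signal level for ordered features. Table 1 compares the sample sizes.

**Table 1.** Sample sizes for $b\asymp q^{-1/2}$ and $p\ge q^2$, under the remaining conditions of each result.

| Result | Conclusion | Sample size |
|---|---|---|
| [6], criterion (1) | Local minimizer | $n\gg q^3(\log p\log n)^2$ |
| Theorem 2.1, criterion (1) | Strict local minimizer | $n\gg q\log p+(q\log n)^{3/2}$ |
| Any method, arbitrary support | Correct selection | Requires $n\gtrsim q\log p$ |
| Theorem 2.3, capped criterion | Unique global minimizer | $n\gg q(\log 2K+m^{-1}\log p)$ |

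Section 2 gives the criteria and their asymptotic properties. Section 3 contains examples and the lower bound, and Section 4 discusses the limitations. All theorems are proved in the Appendices.

## 2. Structured sparse support vector machine

### 2.1. Methodology

As in the theory of [6], we omit the intercept and let $\beta^*$ minimize $E\ell(z^\top\beta)$, where $z=yx$. Write $L_n$ for the first term of (1), and put

$$
t^*=z^\top\beta^*,\qquad H=E\{\ell''(t^*)xx^\top\},\qquad \mathcal A=\{j:\beta_j^*\ne0\}.
$$

Thus $q=|\mathcal A|$ and $b=\min_{j\in\mathcal A}|\beta_j^*|$. The maximal runs of consecutive indices in $\mathcal A$ are called *blocks*, and those in $\mathcal A^c$ are called *gaps*. There are $K$ blocks. The distribution and the tuning parameters may depend on $n$.

The shape parameter $a$ of SCAD or MCP is fixed. Both penalties are concave on $[0,\infty)$, vanish at zero and have slope $\lambda_1$ there. Their derivative is positive below $a\lambda_1$, and from $a\lambda_1$ on they equal a constant $\kappa\asymp\lambda_1^2$.

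The spline term in (1) smooths across the ends of the blocks, which will be seen to limit $\lambda_2$. For an integer $m\ge2$, we therefore also consider

$$
Q_n^c(\beta)=L_n(\beta)+\sum_{j=1}^pp_{\lambda_1}(\sqrt m\,|\beta_j|)+\sum_{j=2}^{p-1}\min\{\lambda_2(D\beta)_j^2,\ m\lambda_1^2\}.\tag{2}
$$

A jump now costs about as much as $m$ non-zero coefficients, however large $\lambda_2$ is.

**Remark 2.1:** Capping a quadratic roughness penalty is an idea of Blake and Zisserman [1]. Exact recovery of noiseless step signals by truncated penalties was studied in [18]. Our contribution is the selection theory for (2).

Let $\mathcal R=\{j:j-1,j,j+1\in\mathcal A\}$, and let $D_{\mathcal R}$ consist of the corresponding rows of $D$. Each criterion has an oracle estimator, which minimizes

$$
F(\beta)=L_n(\beta)+\tfrac12\|G\beta\|^2\quad\text{subject to }\beta_{\mathcal A^c}=0,
$$

and a bias level $B$.

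- For (1), $G=\sqrt{2\lambda_2}\,D$ and $B=\lambda_2\|D\beta^*\|$. The oracle estimator $\hat\beta$ is that of [6].
- For (2), $G=\sqrt{2\lambda_2}\,D_{\mathcal R}$ and $B=\sqrt{\lambda_2}\,\|D_{\mathcal R}\beta^*\|$. The oracle estimator $\tilde\beta$ smooths within each block.

Ties are broken using only the labels and the features in $\mathcal A$. In both cases, define the effective dimension $d$ and the rate $r$ by

$$
d=\min\{q,\ 2K+q\lambda_2^{-1/4}\},\qquad r^2=\frac{d+\log n}{n}+B^2.
$$

### 2.2. Asymptotic properties of the original criterion

Let $\mathcal O_n$ be the event that $\hat\beta$ exists, has support $\mathcal A$ and is a local minimizer of (1). Put $M=(H+G^\top G)_{\mathcal A\mathcal A}$, and let $e_j$ be the $j$th unit vector. Vectors indexed by $\mathcal A$ are extended by zeros. Define

$$
v_j=M^{-1}e_j\quad(j\in\mathcal A),\qquad v_j=e_j-M^{-1}(H+G^\top G)_{\mathcal Aj}\quad(j\notin\mathcal A),
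$$

$$
\delta_j=(G\beta^*)^\top Gv_j,\qquad \sigma_j^2=E\{\ell'(t^*)x^\top v_j\}^2.
$$

The $\delta_j$ measure the smoothing bias. They correspond to the bias terms of [8] for least squares.

**Theorem 2.1:** *Assume Conditions A.1–A.3 of Appendix 1. Let $p\to\infty$, $\log p=o(n)$, $\lambda_1+\lambda_2=O(1)$, $\sqrt{\log p/n}=O(\lambda_1)$ and $r^2\log^{3/2}n=o(\lambda_1)$. Fix $\varepsilon\in(0,1)$.*

*(a) Suppose that*

$$
\begin{aligned}
|\delta_j|+\sigma_j\sqrt{2\log p/n}&\le(1-\varepsilon)\lambda_1&&\text{for all }j\notin\mathcal A,\\
|\beta_j^*-\delta_j|-\sigma_j\sqrt{2\log q/n}&\ge(a+\varepsilon)\lambda_1&&\text{for all }j\in\mathcal A.
\end{aligned}\tag{3}
$$

*Then, with probability tending to one, $\mathcal O_n$ holds and the local minimum is strict.*

*(b) If $\max_{j\notin\mathcal A}|\delta_j|\ge(1+\varepsilon)\lambda_1$ or $\min_{j\in\mathcal A}|\beta_j^*-\delta_j|\le(a-\varepsilon)\lambda_1$, then $\Pr(\mathcal O_n)\to0$.*

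**Remark 2.2:** The proof shows that $\sigma_j\le C$ and $|\delta_j|\le CB$. Hence (3) holds if $C(\sqrt{\log p/n}+B)\le\lambda_1\le b/C$ for a large constant $C$. The rate conditions of [6], read with $q\asymp n^{c_1}$ as in their proof, give $B=o(\sqrt{q/n})$. They also force $\lambda_2\to0$ whenever a block is adjacent to two zeros, since then $\|D\beta^*\|\ge b$. They therefore imply all the rate conditions of part (a).

The next result gives the limits of (1) in the simplest design.

**Theorem 2.2:** *Assume Conditions A.1–A.3, $p\to\infty$ and $q\le p/10$. Suppose that the $x_j$, $j\notin\mathcal A$, are independent standard normal variables, independent of $(y,x_{\mathcal A})$. Put $\sigma_0^2=E\ell'(t^*)^2$ and $\lambda_0=\sigma_0\sqrt{2\log p/n}$. Fix $\varepsilon\in(0,1)$.*

*(a) If $2a\lambda_2\ge1+\varepsilon$, then $\Pr(\mathcal O_n\text{ holds for some }\lambda_1>0)\to0$.*

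*(b) If $r\to0$, then $\Pr\{\mathcal O_n\text{ holds for some }\lambda_1\le(1-\varepsilon)\lambda_0\}\to0$. If also $\|\beta^*\|/\sqrt q\le(1-\varepsilon)a\lambda_0$, then $\Pr(\mathcal O_n\text{ holds for some }\lambda_1>0)\to0$.*

In this design, $\sigma_j=\sigma_0+O(\lambda_2)$ for $j\notin\mathcal A$. So the constant in the first line of (3) is exact when $\lambda_2\to0$ and $B=o(\lambda_1)$. Example 3.1 shows that the bound $1/(2a)$ on $\lambda_2$ is also exact. To reach weaker signals, the criterion has to be changed.

### 2.3. Asymptotic properties of the capped criterion

We now state the main result.

**Theorem 2.3:** *Assume Conditions A.1–A.5. There is a constant $\eta>0$, depending only on $\ell$, $a$ and the constant $C_0$ in those conditions, with the following property. Suppose that*

$$
\lambda_2\ge m^5,\qquad \Big\{\frac{\log(2K)+m^{-1}\log p}{n}\Big\}^{1/2}+B\le\eta\lambda_1,\qquad\lambda_1\le\eta b,\tag{4}
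$$

*and that $n\lambda_1^2\to\infty$ and $r^2\log^{3/2}n=o(\lambda_1)$. Then*

$$
\Pr\{\tilde\beta\text{ is the unique global minimizer of }Q_n^c\text{ on }\mathbb R^p,\ \operatorname{sign}(\tilde\beta)=\operatorname{sign}(\beta^*)\}\to1,
$$

*and $\|\tilde\beta-\beta^*\|=O_p(r)$.*

When $m\gtrsim\log p$, the noise term in (4) has order $\sqrt{\log(2K)/n}$, even if $p$ grows exponentially. The remainder condition involves $d$ rather than $q$, so $q$ may be almost as large as $n$. No irrepresentable condition is needed, and the minimization has no side constraint.

## 3. Examples

Throughout this section,

$$
x\sim N(0,I_p),\qquad\Pr(y=1\mid x)=\{1+\exp(-x^\top\theta)\}^{-1},\qquad\|\theta\|=1.
$$

The loss is the Huberized hinge loss used in [6]. It equals $-t$ for $t\le-1$, $(1-t)^2/4$ for $|t|\le1$, and $0$ for $t\ge1$.

We can write $z=U\theta+W$, where $W$ is standard normal on $\theta^\perp$ and independent of $U=yx^\top\theta$. The variable $U$ has a fixed, bounded, positive density, and $EU>0$. Jensen's inequality gives $\beta^*=\gamma_0\theta$, where $\gamma_0>0$ minimizes $E\ell(\gamma U)$. Moreover,

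$$
H=h_1I+(h_2-h_1)\theta\theta^\top,\qquad h_1=E\ell''(\gamma_0U)>0,\quad h_2=E\{\ell''(\gamma_0U)U^2\}>0.
$$

Thus Conditions A.1–A.4 hold with absolute constants.

**Example 3.1:** Fix $0<\lambda_2<1/(2a)$, and take $p=n$ and $q=\lfloor\sqrt n\rfloor$. Let $w$ equal $(1,4,\dots,4,1)$ on one central block $\mathcal A$ and zero elsewhere. Then

$$
u=(D^\top Dw)_{\mathcal A}=(-6,8,-3,0,\dots,0,-3,8,-6).
$$

Choose $\beta^*=c_q(w+2\lambda_2u/h_1)$, where $c_q\asymp q^{-1/2}$ makes $\|\theta\|=1$. Its support is $\mathcal A$ for all but at most two values of $\lambda_2$, which we exclude.

Since $\theta^\top u=O(q^{-1/2})$, the vector $M(\beta^*-c_qw)_{\mathcal A}-2\lambda_2(D^\top D\beta^*)_{\mathcal A}$ has norm $o(c_q)$. Hence $\beta_j^*-\delta_j=c_qw_j+o(c_q)$ on $\mathcal A$. Off $\mathcal A$, we get $\delta_j=2\lambda_2c_q(D^\top Dw)_j+o(c_q)$, with $(D^\top Dw)_j\in\{0,1\}$. As $r^2=O(n^{-1/2})$, Theorem 2.1(a) applies with $\lambda_1=c_q(2\lambda_2+1/a)/2$.

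**Example 3.2:** Take a fixed number of blocks of length $L\asymp q$, with all gaps at least as long. On block $k$, let the coefficients be $c_qf_k(i/L)$, $1\le i\le L$. Here the $f_k\in C^2[0,1]$ are fixed and have no zeros, and $c_q\asymp q^{-1/2}$. Then $\|D_{\mathcal R}\beta^*\|^2=O(q^{-4})$.

Choose $\lambda_1=\eta b$, $\lambda_2=cq^3$ with $c$ small, and $m=\lfloor\lambda_2^{1/5}\rfloor$. We have $d=O(q^{1/4})$, and Theorem 2.3 applies whenever

$$
\log^3n\ll q\ll n,\qquad\log p\ll nq^{-2/5}.
$$

For instance, let $q\asymp n/\log n$ and $\log p\asymp\sqrt n$. Signals of order $\sqrt{\log n/n}$ are then selected exactly, although $\sqrt{\log p/n}\asymp n^{-1/4}$.

To study optimality, let $\Theta$ be the class of vectors $\theta=q^{-1/2}\mathbf 1_{\mathcal A}$ with $|\mathcal A|=q$, at most $K$ blocks, and all blocks and gaps of length at least $L$. The gaps include one at each end of the index range. Put

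$$
n^*=q\,(\log K+L^{-1}\log p).
$$

**Theorem 3.1:** *Let $K\ge2$, $L\ge4$, $2KL\le q\le\sqrt p$ and $q\to\infty$. There are constants $c,C>0$, depending only on $a$, for which the following hold.*

*(a) Suppose $n\ge Cn^*$, $n/q\to\infty$ and $K^2\log^3n=o(n)$. Take $\lambda_1=\eta\gamma_0q^{-1/2}$, $\lambda_2=q^5$ and $m=\lfloor L/2\rfloor$. Then the conclusion of Theorem 2.3 holds uniformly over $\Theta$.*

*(b) Every estimator of $\mathcal A$ has maximal error probability over $\Theta$ at least $e^{-n/(4q)}/4$. If $n\le n^*/3$, this probability is at least $1/4$.*

*(c) Suppose $q=o(n)$, $K=o(q)$ and $n\le cq\log p$. For any sequences $\theta\in\Theta$ and $\lambda_2\ge0$, criterion (1) satisfies $\Pr(\mathcal O_n\text{ holds for some }\lambda_1>0)\to0$.*

Thus, for $K^2\log^3n=o(n)$, the capped criterion succeeds at the smallest sample size possible for any method, up to a constant factor.

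## 4. Discussion

We have sharpened the local oracle property of [6] and shown that its criterion stops at the signal level of unordered features. After capping the spline term and rescaling the non-convex penalty, the oracle property becomes global, and $\log p$ is replaced by $\log(2K)+m^{-1}\log p$.

There are some limitations. Our distributional conditions are not implied by those of [6]; see Remark A.1. Theorem 2.3 needs a jump at each end of a block, so it does not cover coefficients that taper to zero. The constants in (4) and the exponent in $\lambda_2\ge m^5$ have not been optimized. Finally, we have not proved that a polynomial-time algorithm finds the global minimizer, and we have not studied data-driven tuning or numerical performance.

## References

[1] A. Blake and A. Zisserman, *Visual Reconstruction*, MIT Press, Cambridge, 1987.

[2] H. Cho and C. Kirch, *Two-stage data segmentation permitting multiscale change points, heavy tails and dependence*, Ann. Inst. Stat. Math. 74 (2022), pp. 653–684.

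[3] S. Dirksen, *Tail bounds via generic chaining*, Electron. J. Probab. 20 (2015), no. 53, pp. 1–29.

[4] J. Fan and R. Li, *Variable selection via nonconcave penalized likelihood and its oracle properties*, J. Am. Stat. Assoc. 96 (2001), pp. 1348–1360.

[5] J. Fan, L. Xue, and H. Zou, *Strong oracle optimality of folded concave penalized estimation*, Ann. Stat. 42 (2014), pp. 819–849.

[6] K. Fang, P. Wang, X. Zhang, and Q. Zhang, *Structured sparse support vector machine with ordered features*, J. Appl. Stat. (2020), doi:10.1080/02664763.2020.1849053.

[7] J. Guo, J. Hu, B.Y. Jing, and Z. Zhang, *Spline-lasso in high-dimensional linear regression*, J. Am. Stat. Assoc. 111 (2016), pp. 288–297.

[8] J. Huang, S. Ma, H. Li, and C.H. Zhang, *The sparse Laplacian shrinkage estimator for high-dimensional regression*, Ann. Stat. 39 (2011), pp. 2021–2046.

[9] J. Huang, T. Zhang, and D. Metaxas, *Learning with structured sparsity*, J. Mach. Learn. Res. 12 (2011), pp. 3371–3412.

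[10] P.L. Loh and M.J. Wainwright, *Support recovery without incoherence: A case for nonconvex regularization*, Ann. Stat. 45 (2017), pp. 2455–2482.

[11] S. Negahban, P. Ravikumar, M.J. Wainwright, and B. Yu, *A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers*, Stat. Sci. 27 (2012), pp. 538–557.

[12] B. Peng, L. Wang, and Y. Wu, *An error bound for L1-norm support vector machine coefficients in ultra-high dimension*, J. Mach. Learn. Res. 17 (2016).

[13] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, Heidelberg, 2014.

[14] K.M. Tan, L. Wang, and W.X. Zhou, *High-dimensional quantile regression: Convolution smoothing and concave regularization*, J. R. Stat. Soc. Ser. B 84 (2022), pp. 205–233.

[15] E. Tánczos and R.M. Castro, *Adaptive sensing for estimation of structured sparse signals*, arXiv:1311.7118.

[16] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

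[17] N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret, *Optimal change-point detection and localization*, Ann. Stat. 51 (2023), pp. 1586–1610.

[18] C. Wu, Z. Liu, and S. Wen, *A general truncated regularization framework for contrast-preserving variational signal and image restoration: Motivation and implementation*, arXiv:1611.08817.

[19] C.H. Zhang, *Nearly unbiased variable selection under minimax concave penalty*, Ann. Stat. 38 (2010), pp. 894–942.

[20] X. Zhang, Y. Wu, L. Wang, and R. Li, *Variable selection for support vector machines in moderately high dimensions*, J. R. Stat. Soc. Ser. B 78 (2016), pp. 53–76.

# Appendices

## Appendix 1. Regularity conditions

Here $C_0$ is a constant and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**Condition A.1:** The loss $\ell$ is fixed, non-negative and convex. Its derivative is absolutely continuous, and $\ell''$ has a right-continuous version of finite total variation.

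**Condition A.2:** $\|\beta^*\|\le C_0$, and $t^*$ has a density bounded by $C_0$.

**Condition A.3:** $\|x_j\|_{\psi_2}\le C_0$ for every feature $j$. For all $v$ supported on $\mathcal A$, $\|x^\top v\|_{\psi_2}\le C_0\|v\|$ and $v^\top Hv\ge\|v\|^2/C_0$.

**Condition A.4:** The last two inequalities of Condition A.3 hold for all $v\in\mathbb R^p$.

**Condition A.5:** The indices $1$ and $p$ lie in gaps, and all blocks and gaps have length at least $2m$. If $j$ is an end point of a block, then $|\beta_k^*-\beta_j^*|\le|\beta_j^*|/8$ for all $k\in\mathcal A$ with $|k-j|<m$.

**Remark A.1:** Condition A.1 covers the Huberized hinge, squared hinge and logistic losses. Compared with [6], we add the finite variation of $\ell''$ and Condition A.2. We also assume that $x_{\mathcal A}$ is sub-Gaussian, in place of a bound on its sample covariance. Conditions A.4 and A.5 are used only for the capped criterion.

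## Appendix 2. Some lemmas

Below, $c$ and $C$ are positive constants depending only on $\ell$, $a$ and $C_0$, and $n$ is large. The sample average is denoted by $\mathbb P_n$. The Gaussian width of a set $U$ is $w(U)=E\sup_{u\in U}Z^\top u$, with $Z$ standard normal. We use the notation

$$
\xi=\nabla L_n(\beta^*),\qquad N(u)^2=\|u\|^2+\|Gu\|^2,\qquad\Psi(t)=\min(t^2,t),
$$

$$
\mathcal B(\beta,u)=L_n(\beta+u)-L_n(\beta)-\nabla L_n(\beta)^\top u\ge0.
$$

Note that $E\xi=0$, that $\ell''$ is bounded, and that $\|\ell'(t^*)\|_{\psi_2}\le C$. Fubini's theorem gives

$$
E\sup_{|t-t^*|\le\varepsilon}|\ell''(t)-\ell''(t^*)|\le\int\Pr(|t^*-t|\le\varepsilon)\,|d\ell''|(t)\le C\varepsilon.\tag{A.1}
$$

**Lemma A.1:** *Let $f_u$ and $\bar f_u$, $u\in U$, be functions of $z$. Suppose that, in $\psi_2$-norm, they are bounded by $C$ and $C$-Lipschitz in $u$. If $s\ge\max\{1,w(U)^2\}$, then with probability at least $1-2e^{-s}$,*

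$$
\sup_{u\in U}|(\mathbb P_n-E)f_u\bar f_u|\le C'(\sqrt{s/n}+s/n).
$$

**Proof:** We use the following result from [3, Section 5]. Let a class of functions have $\psi_2$-radius $R$ and chaining functional $\gamma_2$ in the $\psi_2$-metric. For $s\ge1$, with probability at least $1-e^{-s}$,

$$
\sup_f|(\mathbb P_n-E)f^2|\le C\{\gamma_2^2/n+R\gamma_2/\sqrt n+R^2(\sqrt{s/n}+s/n)\}.
$$

The majorizing measure theorem [13] states that $\gamma_2(U,\|\cdot\|)\le Cw(U)$. Apply these results to $f_u+\bar f_u$ and $f_u-\bar f_u$, and subtract. ∎

The next lemma adapts the truncation argument used to prove restricted strong convexity [11].

**Lemma A.2:** *Assume Conditions A.1–A.3. There is $c_1>0$ with the following property. Let $V$ be a non-random set of unit vectors supported on $\mathcal A$, with $w(V)^2\le c_1n$. With probability at least $1-2e^{-c_1n}$,*

$$
\mathcal B(\beta,tv)\ge c_1\Psi(t)
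$$

*for all $v\in V$, all $t\ge0$ and all $\beta$ with $\mathbb P_n\{z^\top(\beta-\beta^*)\}^2\le c_1$. Under Condition A.4, the restriction on the support can be dropped.*

**Proof:** Let $k_\varepsilon=\inf_{|t-t^*|<\varepsilon}\ell''(t)$ and $f_v=k_\varepsilon^{1/2}\min(|z^\top v|,T)$. By (A.1), the Cauchy–Schwarz inequality and the sub-Gaussian tails, we can fix $\varepsilon$ small and $T$ large so that $Ef_v^2\ge1/(2C_0)$. For small $c_1$, Lemma A.1 with $s=c_1n$ gives $\inf_V\mathbb P_nf_v^2\ge1/(3C_0)$.

At most a fraction $4c_1/\varepsilon^2$ of the observations have $|z^\top(\beta-\beta^*)|>\varepsilon/2$. Since $f_v$ is bounded, removing their terms leaves at least $1/(4C_0)$ when $c_1$ is small.

Let $t\le t_0=\varepsilon/(2T)$. By Taylor's formula with integral remainder, each remaining observation contributes at least $t^2f_v^2/(2n)$ to $\mathcal B(\beta,tv)$. Hence $\mathcal B(\beta,tv)\ge t^2/(8C_0)$. For $t>t_0$, use that $\mathcal B(\beta,tv)/t$ is non-decreasing. ∎

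In the next two lemmas, $\hat\beta$ stands for either oracle estimator, and $M$, $v_j$ and $\delta_j$ are defined with the corresponding $G$. Put

$$
\zeta=\nabla L_n(\hat\beta)-\xi-H(\hat\beta-\beta^*).
$$

**Lemma A.3:** *Assume Conditions A.1–A.3 and $r\to0$. Then $\operatorname{tr}[\{I+(G^\top G)_{\mathcal A\mathcal A}\}^{-1}]\le d$. On an event $\Omega_n$ of probability tending to one, $\hat\beta$ exists, is unique and satisfies*

$$
N(\hat\beta-\beta^*)\le Cr,\qquad\mathbb P_n\{z^\top(\hat\beta-\beta^*)\}^2\le Cr^2.
$$

*Let $1\le s\le n$. Let $V$ be a non-random subspace of dimension at most $s$ on which $\|x^\top v\|_{\psi_2}\le2C_0\|v\|$. On $\Omega_n$, outside an event of probability at most $4e^{-s}$, all unit vectors $v\in V$ satisfy*

$$
|\xi^\top v|\le C\sqrt{s/n},\qquad|\zeta^\top v|\le C\big(r^2\log^{3/2}n+r\sqrt{s/n}\big).\tag{A.2}
$$

**Proof:** Consider a block of length $l\ge3$. The middle $l-2$ columns of its second-difference matrix form the tridiagonal matrix with entries $(1,-2,1)$. This matrix has singular values $4\sin^2\{k\pi/(2l-2)\}\ge4k^2/l^2$, $1\le k\le l-2$. For $G=\sqrt{2\lambda_2}D_{\mathcal R}$, the block therefore contributes to the trace at most

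$$
2+\sum_{k\ge1}(1+32\lambda_2k^4/l^4)^{-1}\le2+l\lambda_2^{-1/4}.
$$

Every block also contributes at most its length. Adding rows to $G$ decreases the trace, so the first claim holds in both cases.

It follows that $\mathcal E=\{u:u_{\mathcal A^c}=0,\ N(u)\le1\}$ has width at most $\sqrt d$. By Lemma A.1 with $s=d+\log n$, with probability tending to one,

$$
\sup_{\mathcal E}|\xi^\top u|\le Cr,\qquad\sup_{\mathcal E}\mathbb P_n(z^\top u)^2\le C.
$$

Apply Lemma A.2 to the unit vectors $v$ supported on $\mathcal A$ with $\|Gv\|\le1$, which lie in $\sqrt2\,\mathcal E$. Separating the cases $\|Gu\|\le\|u\|$ and $\|Gu\|>\|u\|$, we obtain

$$
\mathcal B(\beta,u)+\tfrac12\|Gu\|^2\ge c\Psi\{N(u)\}\tag{A.3}
$$

for $u$ supported on $\mathcal A$ and $\beta$ as in that lemma.

For both choices of $G$, $|(G\beta^*)^\top Gu|\le8BN(u)$. Hence

$$
F(\beta^*+u)-F(\beta^*)\ge c\Psi\{N(u)\}-CrN(u).
$$

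This proves existence and the two bounds on $\hat\beta-\beta^*$. Uniqueness follows from (A.3) at $\beta=\hat\beta$.

The first bound in (A.2) is a case of Lemma A.1. For the second, put

$$
f_u=r^{-1}\{\ell'(t^*+Crz^\top u)-\ell'(t^*)\},\qquad u\in\mathcal E.
$$

Apply Lemma A.1 to $f_u\,z^\top v$ on the product of $\mathcal E$ and the unit ball of $V$. The centred empirical part of $\zeta^\top v$ is then at most $Cr\sqrt{(d+s)/n}\le C(r^2+r\sqrt{s/n})$.

The remaining part is at most the supremum over $u\in Cr\mathcal E$ of

$$
E\big[\,|\ell'(t^*+z^\top u)-\ell'(t^*)-\ell''(t^*)z^\top u|\,|z^\top v|\,\big].
$$

On the event where $|z^\top u|\le Cr\sqrt{\log n}$ and $|z^\top v|\le C\sqrt{\log n}$, inequality (A.1) bounds the contribution by $Cr^2\log^{3/2}n$. The complement has probability at most $4n^{-2}$ and contributes at most $Cr/n\le Cr^2$. ∎

For $v\in\mathbb R^p$ and a vector $g$ indexed by the rows of $G$, define the linear functional

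$$
\phi(v,g)=\nabla L_n(\hat\beta)^\top v+(G\hat\beta)^\top(Gv-g).
$$

The vector $g$ will account for rows at which the cap is reached.

**Lemma A.4:** *Let $v'=v-M^{-1}\{Hv+G^\top(Gv-g)\}_{\mathcal A}$. Then $v'$ is a non-random linear function of $(v_{\mathcal A^c},g)$, and*

$$
v'^\top Hv'+\|Gv'-g\|^2\le v^\top Hv+\|Gv-g\|^2.\tag{A.4}
$$

*On $\Omega_n$,*

$$
\phi(v,g)=(\xi+\zeta)^\top v'+(G\beta^*)^\top(Gv'-g),\tag{A.5}
$$

$$
\hat\beta_j=\beta_j^*-\delta_j-(\xi+\zeta)^\top v_j\qquad(j\in\mathcal A).\tag{A.6}
$$

**Proof:** The vector $v'$ minimizes $u^\top Hu+\|Gu-g\|^2$ subject to $u_{\mathcal A^c}=v_{\mathcal A^c}$. This proves the first two claims and shows that $Hv'+G^\top(Gv'-g)$ vanishes on $\mathcal A$.

Since $\nabla_{\mathcal A}F(\hat\beta)=0$, we have $\phi(v,g)=\phi(v',g)$. The latter equals the right side of (A.5) plus

$$
(\hat\beta-\beta^*)^\top\{Hv'+G^\top(Gv'-g)\}=0.
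$$

Finally, $\nabla_{\mathcal A}F(\hat\beta)=0$ reads $M(\hat\beta-\beta^*)_{\mathcal A}=-(\xi+\zeta+G^\top G\beta^*)_{\mathcal A}$, which gives (A.6). ∎

## Appendix 3. Proofs of Theorems 2.1 and 2.2

On $\mathcal O_n$, the one-sided derivatives of $Q_n$ along the coordinates give

$$
|\nabla_jF(\hat\beta)|\le\lambda_1\quad(j\notin\mathcal A),\qquad|\hat\beta_j|\ge a\lambda_1\quad(j\in\mathcal A).\tag{A.7}
$$

Conversely, suppose that these inequalities are strict and that $\hat\beta$ is unique. For small $u$, convexity of $F$ gives

$$
Q_n(\hat\beta+u)-Q_n(\hat\beta)\ge\sum_{j\notin\mathcal A}\{p_{\lambda_1}(|u_j|)-|\nabla_jF(\hat\beta)||u_j|\}.
$$

The right side is positive if $u_{\mathcal A^c}\ne0$. If $u_{\mathcal A^c}=0$ and $u\ne0$, the left side is positive by uniqueness. So $\hat\beta$ is a strict local minimizer.

**Proof of Theorem 2.1:** Here the constants may also depend on the bound for $\lambda_2$. The assumptions give $r\to0$. Condition A.3 and $\|D\|\le4$ give $\|v_j\|\le C$, and hence $\sigma_j\le C$ and $|\delta_j|\le CB$. By (A.5) with $(v,g)=(e_j,0)$,

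$$
\nabla_jF(\hat\beta)=\delta_j+(\xi+\zeta)^\top v_j\qquad(j\notin\mathcal A).\tag{A.8}
$$

Apply (A.2) to the span of each $v_j$, with $s=2\log p$. This gives $\max_j|\zeta^\top v_j|=o_p(\lambda_1)$.

The variable $\ell'(t^*)z^\top v_j$ is centred and has bounded sub-exponential norm. Its log moment generating function at small $t$ is at most $\sigma_j^2t^2/2+C|t|^3$. Fix $\epsilon\in(0,1)$. Since $\log p=o(n)$, Chernoff's bound gives

$$
\Pr\{|\xi^\top v_j|>(\sigma_j+\epsilon)\sqrt{2s/n}\}\le2e^{-s},\qquad0<s\le2\log p.
$$

Take $s=(1+\epsilon^2)\log p$ for $j\notin\mathcal A$, and $s=\log q+\epsilon^2\log p$ for $j\in\mathcal A$. With probability at least $1-4p^{-\epsilon^2}$, every $|\xi^\top v_j|$ exceeds the corresponding noise term in (3) by at most $C\epsilon\sqrt{\log p/n}$. For small $\epsilon$, (3), (A.6) and (A.8) make all inequalities in (A.7) strict. This proves (a).

For (b), choose an index that attains the stated maximum or minimum. For this non-random index, $\xi^\top v_j=O_p(n^{-1/2})=o_p(\lambda_1)$. By (A.6) or (A.8), condition (A.7) fails with probability tending to one. ∎

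**Proof of Theorem 2.2:** Condition on the labels and the features in $\mathcal A$, and suppose that $\hat\beta$ exists. For $j\notin\mathcal A$, we can write $\nabla_jL_n(\hat\beta)=\hat\sigma Z_j/\sqrt n$, where $\hat\sigma^2=\mathbb P_n\ell'(z^\top\hat\beta)^2$ and the $Z_j$ are independent standard normal variables.

At least $p-5q\ge p/2$ indices are at distance three or more from $\mathcal A$, and $(D^\top D\hat\beta)_j=0$ at each of them. Let $Z^*$ be the maximum of $|Z_j|$ over these indices. Then $Z^*/\sqrt{2\log p}\to1$ in probability. By (A.7), every $\lambda_1$ for which $\mathcal O_n$ holds satisfies

$$
\lambda_1\ge\hat\sigma Z^*/\sqrt n.\tag{A.9}
$$

(a) Since $q\le p/10$, some gap has length at least four. By symmetry, suppose that it follows an index $j\in\mathcal A$. Then $(D^\top D\hat\beta)_{j+2}=\hat\beta_j$. From (A.7) and (A.9),

$$
2a\lambda_2\lambda_1\le2\lambda_2|\hat\beta_j|\le\lambda_1+\hat\sigma|Z_{j+2}|/\sqrt n\le\lambda_1(1+|Z_{j+2}|/Z^*).
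$$

This requires $|Z_{j+2}|\ge\varepsilon Z^*$, an event whose probability tends to zero.

(b) We first check that $\|\beta^*\|$ and $\sigma_0$ are bounded below. The bounded density gives $E(t^*)^2\ge c$, so $\|\beta^*\|\ge c$. Condition A.3 and the Cauchy–Schwarz inequality give $E\ell''(t^*)\ge c$. Since $\ell'$ is monotone,

$$
E\ell''(t^*)\le2C_0t+C\Pr\{|\ell'(t^*)|>t\}\qquad(t>0).
$$

Taking $t$ small shows that $\sigma_0\ge c$.

Lemma A.3 now gives $\hat\sigma/\sigma_0\to1$ and $\|\hat\beta\|/\|\beta^*\|\to1$ in probability. The first claim follows from (A.9). The second follows because (A.7) also requires $a\lambda_1\le\|\hat\beta\|/\sqrt q$. ∎

## Appendix 4. Proof of Theorem 2.3

**Proof:** Write $\lambda=\lambda_1$ and $\rho(t)=p_\lambda(\sqrt m\,t)$, and apply the lemmas with $\hat\beta=\tilde\beta$. The constants below do not depend on $\eta\le1$, which is chosen small. We have

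$$
2Km\le q\le C_0^2/b^2,\qquad\lambda^2q\le C_0^2\eta^2.\tag{A.10}
$$

In particular $r\to0$, and $r^2\log^{3/2}n\le\eta\lambda$ for large $n$. The rate for $\tilde\beta$ follows from Lemma A.3.

A *boundary* is a half-integer $\nu$ that separates a block from a gap. There are $2K$ boundaries. Put

$$
W_\nu(w)=\{j:|j-\nu|<w\},\qquad h(j)=\min\{m,\ \min_\nu|j-\nu|+\tfrac12\}.
$$

The windows $W_\nu(m)$ are disjoint. The function $h$ is 1-Lipschitz, and it equals one exactly at the $4K$ indices next to a boundary. For $X\subset\{1,\dots,p\}$, let

$$
h(X)=\sum_{j\in X}h(j),\qquad \bar X=\{i\in\{1,\dots,p\}:|i-j|\le h(j)\text{ for some }j\in X\}.
$$

Then $|\bar X|\le3h(X)$. We shall repeatedly use the identity

$$
u_{j+k}-2u_j+u_{j-k}=\sum_{|i|<k}(k-|i|)(Du)_{j+i}.\tag{A.11}
$$

Its weights sum to $k^2$, and their squares sum to at most $k^3$.

Steps 1 and 2 construct an event of probability tending to one. The remaining steps are deterministic on that event.

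*Step 1: Uniform bounds.* We use a weighted union bound, in the spirit of the coding complexity of [9]. Let $\omega=2\eta^2n\lambda^2$. Then $\omega\to\infty$, and (4) gives $\omega\ge2\log(2K)+2m^{-1}\log p$. Hence

$$
\sum_je^{-\omega h(j)}\le4K\sum_{k\ge1}e^{-\omega k}+pe^{-\omega m}\to0,
$$

and therefore

$$
\sum_{X\ne\emptyset}e^{-\omega h(X)}=\prod_j\{1+e^{-\omega h(j)}\}-1\to0.\tag{A.12}
$$

Let $\mathcal X=\{X:\lambda^2h(X)\le C_1\}$, where the constant $C_1\ge C_0^2$ is fixed in Step 4. This family contains all singletons. For $X\in\mathcal X$, we have $|\bar X|\le\omega h(X)\le2C_1\eta^2n\le n$. By (A.12), $|\mathcal X|\le2\exp(2C_1\eta^2n)$.

Let $v$ range over vectors supported on $\mathcal A\cup\bar X$, and $g$ over vectors supported on $\mathcal R\cap\bar X$. The vectors $v'$ of Lemma A.4 form a non-random subspace of dimension at most $|\bar X|$. Apply (A.2) with $s=\omega h(X)$, and sum the error probabilities by (A.12). Using (A.4), (A.5), Condition A.4 and $B\le\eta\lambda$, we obtain

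$$
|\phi(v,g)|\le C\eta\lambda\sqrt{h(X)}\,(\|v\|+\|Gv-g\|)\tag{A.13}
$$

for all $X\in\mathcal X$ and all such $(v,g)$. For $X=\emptyset$, both sides are zero. Since $Ge_j=0$ for $j\notin\mathcal A$, the singletons give

$$
\max_{j\notin\mathcal A}|\phi(e_j,0)|\le C\eta\lambda\sqrt m.\tag{A.14}
$$

Next, define

$$
V_X=\Big\{v:\|v\|=1,\ \|(Gv)_{\mathcal R\setminus\bar X}\|\le1,\ \|v_{\mathcal A^c\setminus\bar X}\|_1\le(\lambda\sqrt m)^{-1}\Big\}.
$$

Deleting a row of $G$ changes the inverse matrix in Lemma A.3 by a matrix of rank one and norm at most one. Adding a coordinate outside $\mathcal A$ increases its trace by one. Splitting $v$ into its parts on and off $\mathcal A\cup\bar X$, we get

$$
w(V_X)^2\le C\Big(d+|\bar X|+\frac{\log p}{m\lambda^2}\Big)\le\{C\eta^2+o(1)\}n.
$$

For small $\eta$, a union bound shows that the conclusion of Lemma A.2 holds at $\tilde\beta$ for all $V_X$, $X\in\mathcal X$, with probability tending to one.

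*Step 2: Uniform accuracy of the oracle estimator.* Each $j\in\mathcal A$ has at least $m$ further indices of its block on one side, say the right. For $1\le k\le m/2$, identity (A.11) gives

$$
|u_j|\le2|u_{j+k}|+|u_{j+2k}|+m^{3/2}\|D_{\mathcal R}u\|.
$$

Squaring, averaging over $k$ and using $\lambda_2\ge m^5$, we find that $|u_j|\le CN(u)/\sqrt m$. Since

$$
cN(v_j)^2\le v_j^\top Mv_j=(v_j)_j,
$$

it follows that $N(v_j)\le C/\sqrt m$. Apply (A.2) to the span of each $v_j$ with $s=\omega m$, and use (A.6). With probability tending to one,

$$
\|\tilde\beta-\beta^*\|_\infty\le C\eta\lambda\le b/8.\tag{A.15}
$$

This proves the claim about signs.

*Step 3: Comparing the penalties.* Put

$$
Q^\circ=F(\tilde\beta)+\kappa q+4Km\lambda^2.
$$

Then $Q_n^c(\tilde\beta)\le Q^\circ$. Also $Q^\circ\le C$, by (A.10) and $F(\tilde\beta)\le\ell(0)$. It is enough to show that any $\beta$ with $Q_n^c(\beta)\le Q^\circ$ equals $\tilde\beta$.

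Fix such a $\beta$, and let $\Delta=\beta-\tilde\beta$. Call the elements of

$$
J=\{j:\lambda_2(D\beta)_j^2\ge m\lambda^2\}
$$

*breaks*. Every other row satisfies $|(D\beta)_j|\le\lambda/m^2$. Let $w_\nu$ be the largest $w\in\{0,\dots,m\}$ such that $W_\nu(w)$ contains at most one break. We claim that

$$
\sum_{j\in W_\nu(m)}\Delta_j^2\ge cw_\nu b^2.\tag{A.16}
$$

Suppose $w_\nu\ge1$, and let $k=\max(1,\lfloor w_\nu/2\rfloor)\ge w_\nu/3$. Let $\alpha$ be the non-zero entry of $\beta^*$ next to $\nu$; by symmetry, take $\alpha\ge b$. By Condition A.5 and (A.15), $\tilde\beta$ lies in $[3\alpha/4,5\alpha/4]$ on the block side of $W_\nu(m)$. It is zero on the other side.

Since $W_\nu(w_\nu)$ contains at most one break, one of the following holds throughout that window.

- $(D\beta)_j\ge-\lambda/m^2$. Centre (A.11) at each of the $k$ block indices nearest to $\nu$. Its left side is at least $-\lambda$ for $\beta$, and at most $5\alpha/4-3\alpha/2=-\alpha/4$ for $\tilde\beta$.
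- $(D\beta)_j\le\lambda/m^2$. Centre (A.11) at each of the $k$ gap indices nearest to $\nu$. Its left side is at most $\lambda$ for $\beta$, and at least $3\alpha/4$ for $\tilde\beta$.

In either case, $W_\nu(m)$ contains $k$ disjoint triples with $|\Delta_{j+k}-2\Delta_j+\Delta_{j-k}|\ge b/8$. This proves (A.16). Together with (A.10), it gives

$$
\lambda^2\sum_\nu w_\nu\le C\eta^2\min(\|\Delta\|^2,1).\tag{A.17}
$$

We also have

$$
m(|J|-4K)\ge\sum_{j\in J,\ h(j)\ge2}h(j)-4\sum_\nu w_\nu.\tag{A.18}
$$

To see this, charge $2m$ to each boundary. If $w_\nu<m$, pay the charge with two breaks in $W_\nu(w_\nu+1)$. These contribute nothing to the first sum on the right when $w_\nu=0$, and at most $2(w_\nu+1)\le4w_\nu$ otherwise. If $w_\nu=m$, the unpaid charge is $2w_\nu$. Every unused break contributes $m\ge h(j)$ to the left side.

If $j\in\mathcal A$ and $\rho(|\beta_j|)<\kappa$, then $|\beta_j|<a\lambda\le b/2$, so $|\Delta_j|\ge3b/8$. Hence

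$$
\kappa q-\sum_{j\in\mathcal A}\rho(|\beta_j|)\le C\eta^2\min(\|\Delta\|^2,1).\tag{A.19}
$$

Let $\mathcal R_0=\{j:j-1,j,j+1\in\mathcal A^c\}$, and define

$$
\pi_j=\rho(|\beta_j|)\mathbf 1\{j\notin\mathcal A\}+\lambda_2(D\beta)_j^2\mathbf 1\{j\in\mathcal R_0\setminus J\}+\lambda^2h(j)\mathbf 1\{j\in J,\ h(j)\ge2\}.
$$

Their sum $\Pi=\sum_j\pi_j$ satisfies $\Pi\le Q_n^c(\beta)\le C$.

Let $g$ equal $G\beta$ on $\mathcal R\cap J$ and zero elsewhere, and put $S^2=\|\Delta\|^2+\|G\Delta-g\|^2$. The rows in $\mathcal R\setminus J$ contribute $\frac12\|G\beta-g\|^2$ to (2). Expanding this square around $G\tilde\beta$ and using (A.17)–(A.19), we obtain

$$
Q_n^c(\beta)-Q^\circ\ge\mathcal B(\tilde\beta,\Delta)+\tfrac12\|G\Delta-g\|^2+\Pi+\phi(\Delta,g)-C\eta^2\Psi(S).\tag{A.20}
$$

*Step 4: Covering the bad indices.* Let $\tau=(3a+1)\lambda/\sqrt m$. Call $j$ *bad* if $j\in\mathcal R\cap J$, or if $j\notin\mathcal A$ and $|\beta_j|>\tau$. Let $I_j$ be the set of indices within distance $h(j)/2$ of $j$. We claim that every bad index satisfies

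$$
\sum_{i\in I_j}\pi_i\ge c\lambda^2h(j).\tag{A.21}
$$

For $j\in\mathcal R\cap J$, the term $\pi_j$ suffices. In the other case, $I_j\subset\mathcal A^c$ and $h\ge h(j)/2$ on $I_j$. At least one half of $I_j$, say the right half, is not cut off by an end of the index range.

We may suppose that the sum in (A.21) is less than $\lambda^2h(j)/2$. For $1\le k\le h(j)/4$, the rows $j+1,\dots,j+2k-1$ then lie in $\mathcal R_0\setminus J$, and the sum of $(D\beta)_i^2$ over them is at most $m\lambda^2/\lambda_2$. By (A.11),

$$
|\beta_j|\le2|\beta_{j+k}|+|\beta_{j+2k}|+\lambda/\sqrt m.
$$

So one of $|\beta_{j+k}|$ and $|\beta_{j+2k}|$ exceeds $a\lambda/\sqrt m$. Each index arises from at most two values of $k$. Counting $j$ itself, at least $h(j)/8$ indices in $I_j$ have $\rho(|\beta_i|)=\kappa$. This proves (A.21).

Go through the bad indices in decreasing order of $h$, and keep $j$ if $I_j$ is disjoint from the intervals already kept. Let $X$ be the resulting set. Every bad index lies in $\bar X$, and (A.21) gives

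$$
\lambda^2h(X)\le C\Pi\le C_1.\tag{A.22}
$$

This fixes $C_1$, independently of $\eta$, and shows that $X\in\mathcal X$.

*Step 5: Conclusion.* Let $u$ be the restriction of $\Delta$ to $\mathcal A^c\setminus\bar X$. Its entries are at most $\tau$ in absolute value. By concavity, $\rho(t)\ge\kappa t/\tau$ on $[0,\tau]$, so

$$
\Pi\ge c\lambda\sqrt m\,\|u\|_1.\tag{A.23}
$$

Write $\phi(\Delta,g)=\phi(\Delta-u,g)+\phi(u,0)$, and note that $Gu=0$. By (A.13), (A.14), (A.22) and (A.23),

$$
|\phi(\Delta,g)|\le C\eta(\sqrt\Pi\,S+\Pi)\le C\eta\{\Psi(S)+\Pi\}.\tag{A.24}
$$

The last inequality uses $\Pi\le C$ when $S>1$.

Suppose that $\Delta\ne0$. If $\Delta/\|\Delta\|\in V_X$, Step 1 gives $\mathcal B(\tilde\beta,\Delta)\ge c_1\Psi(\|\Delta\|)$. Otherwise, one of the two constraints defining $V_X$ fails. Then either $\|G\Delta-g\|>\|\Delta\|$, or $\Pi\ge c\|\Delta\|$ by (A.23). In all cases,

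$$
\mathcal B(\tilde\beta,\Delta)+\tfrac12\|G\Delta-g\|^2+\tfrac12\Pi\ge c\Psi(S).
$$

Combining this with (A.20) and (A.24) gives

$$
0\ge Q_n^c(\beta)-Q^\circ\ge(c-C\eta)\Psi(S)+(\tfrac12-C\eta)\Pi.
$$

For small $\eta$, the right side is positive, which is a contradiction. Therefore $\beta=\tilde\beta$. ∎

## Appendix 5. Proof of Theorem 3.1

**Proof:** (a) We have $b=\gamma_0q^{-1/2}$, $B=0$ and $d\le2K+1$, and Condition A.5 holds. For large $C$, the assumption $n\ge Cn^*$ gives (4). Also $n\lambda_1^2\to\infty$, and

$$
r^2\log^{3/2}n=o(n^{-1/2})=o(\lambda_1).
$$

Theorem 2.3 applies along every sequence in $\Theta$, which gives uniformity.

(b) The logistic log-partition function has second derivative at most $1/4$. So the Kullback–Leibler divergence between samples from $\theta$ and $\theta'$ is at most $n\|\theta-\theta'\|^2/8$.

We use two standard bounds [16, Chapter 2]. Suppose that $T\ge2$ distributions have pairwise divergences at most $\Lambda$. Then every test among them has maximal error at least $e^{-\Lambda}/4$. By Fano's inequality, this error is also at least $1-(\Lambda+\log2)/\log T$, which is at least $1/4$ if $T\ge4$ and $\Lambda\le(\log T)/4$.

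First, fix $K$ blocks of length at least $L$ and total length $q-1$, with gaps of length at least $L+1$. Adding one index at one of the $2K$ ends gives $2K$ members of $\Theta$, with $\Lambda=n/(4q)$. This proves the first claim, and it gives error at least $1/4$ when $n\le q\log(2K)$.

Second, fix the block $\{L+1,\dots,q\}$. Place another block of length $L$ in one of $\lfloor(p-q-2L)/L\rfloor\ge\sqrt p$ disjoint positions in $(q+L,p-L]$. Now $\Lambda=nL/(4q)$, and the error is at least $1/4$ when $n\le q\log p/(2L)$.

If $n\le n^*/3$, one of these two cases applies. For arbitrary supports, the added index in the first construction has $p-q+1$ possible positions, which gives the third row of Table 1.

(c) By passing to subsequences, we may assume that either $\lambda_2\ge1/a$ or $\lambda_2<1/a$ throughout. In the first case, Theorem 2.2(a) applies. In the second, $\|D\beta^*\|^2\le4K\gamma_0^2/q\to0$ and $d\le q=o(n)$, so $r\to0$. For small $c$, the assumption $n\le cq\log p$ gives $\|\beta^*\|/\sqrt q\le a\lambda_0/2$, and Theorem 2.2(b) applies. ∎
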